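# A short proof of the marginal expansion formula for binary pairwise Markov random fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loopy belief propagation approximates the marginals of a Markov random field by its beliefs. For binary pairwise models on finite graphs, Watanabe and Fukumizu expressed the exact marginals through the beliefs and a finite sum over subgraphs. We give a short, self-contained proof of their formula, valid at every fixed point with positive messages. The proof uses one identity at each node and one at each edge. We multiply the edge identities and sum over every variable except the one whose marginal is wanted. Unlike the simplified proof that the same authors gave later, ours solves no recursion, needs no second family of polynomials, and does not pass through the loop series of the partition function.

## 1. Introduction

In a pairwise Markov random field (MRF), the weight of a configuration is a product of factors attached to the edges of a graph. Its partition function and marginals are sums of exponentially many such weights. The Bethe approximation [1] estimates them from a fixed point of the loopy belief propagation (LBP) algorithm [2, 3].

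For binary variables, Chertkov and Chernyak [4] wrote the ratio of the partition function to its Bethe approximation as a finite sum over subgraphs, the loop series. Watanabe and Fukumizu [5] obtained a corresponding formula for the marginals of a binary pairwise MRF. This is their main result [5, theorem 4]. They derive it by cutting the graph to a tree, constructing secondary messages, and establishing diagrammatic rules for these messages.

Shorter routes are known. Sudderth, Wainwright and Willsky [6] derived the loop series by rewriting the model in terms of its beliefs [7] and multiplying out a product over the edges. Watanabe and Fukumizu treated the marginals in a similar way in [8] (see also [9, chapter 6]), and theirs is the simplest proof of the marginal formula known to us. Expansions of expectations in more general models are given by Mori [10] for factor graphs and by Midha et al. [11] for tensor networks.

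In this paper we keep the product expansion of [6, 8] and remove much of the work around it. Let $\sigma_i$ be the spin at node $i$, standardized with respect to its belief $b_i$. We use three facts.

- The quadratic equation satisfied by $\sigma_i$ is the recursion that defines the node weights.
- The fixed point equation says that an edge factor, divided by its two messages, has no term of degree one in the $\sigma$'s.
- The coefficients in the marginal formula at a node $k$ are the values of $b_k$, $b_k\sigma_k$ and $b_k\sigma_k^2$. They appear as soon as the variable at $k$ is left unsummed.

The result is theorem 1. For a binary pairwise MRF and any fixed point with positive messages, it gives the formula of [5] and the subgraph expansion of each of its four terms. It also treats nodes of any degree without changing the graph. Our contribution is the shorter derivation; we claim no novelty for the formulas.

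Section 2 fixes the notation, and section 3 proves the two local identities. Section 4 derives the theorem, compares the proof with earlier ones and works out an example.

## 2. Bethe approximation and loopy belief propagation

### 2.1. Binary pairwise Markov random field

Let $G=(V,E)$ be a finite connected simple graph with at least one edge. We write $N(i)$ for the set of neighbours of $i$ and $d_i=|N(i)|$. For $C\subset E$, let $d_i(C)$ be the number of edges of $C$ at $i$. The model is

$$
p(x)=\frac1Z\prod_{ij\in E}\psi_{ij}(x_i,x_j),\qquad x\in\{\pm1\}^V, \tag{1}
$$

and $p_k$ denotes the marginal of $x_k$. As in [5], one-variable factors are absorbed into the edge factors. The $\psi_{ij}$ are positive in [5]; we need only $\psi_{ij}\ge0$ and $Z>0$.

### 2.2. Fixed points and beliefs

Let $m_{ij}(x_i)$ denote the message from $j$ to $i$. A *fixed point* of LBP is a family of positive messages such that, in both directions of every edge,

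$$
m_{ji}(x_j)\propto\sum_{x_i}\psi_{ij}(x_i,x_j)\prod_{l\in N(i)\setminus\{j\}}m_{il}(x_i). \tag{2}
$$

Here $\propto$ means equality up to a positive constant. We work at an arbitrary fixed point, and omit the arguments of functions when they are clear. The beliefs are the probability distributions

$$
b_i\propto\prod_{j\in N(i)}m_{ij},\qquad
b_{ij}\propto\psi_{ij}\prod_{l\in N(i)\setminus\{j\}}m_{il}\prod_{l\in N(j)\setminus\{i\}}m_{jl}. \tag{3}
$$

The Bethe approximation $Z_B$ is defined by

$$
\log Z_B=\sum_{ij\in E}\sum_{x_i,x_j}b_{ij}\log\frac{\psi_{ij}}{b_{ij}}+\sum_{i\in V}(d_i-1)\sum_{x_i}b_i\log b_i, \tag{4}
$$

where terms with $b_{ij}=0$ are omitted. Rescaling a message affects none of (2)–(4). We rescale one incoming message at each node so that

$$
b_i=\prod_{j\in N(i)}m_{ij}. \tag{5}
$$

The expansion is written in the parameters

$$
s_i=\sqrt{b_i(+)b_i(-)},\qquad
\gamma_i=\frac{b_i(+)-b_i(-)}{s_i},\qquad
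\beta_{ij}=\frac{\det b_{ij}}{s_is_j}, \tag{6}
$$

where $\det b_{ij}=b_{ij}(+,+)b_{ij}(-,-)-b_{ij}(+,-)b_{ij}(-,+)$, and in the polynomials

$$
f_0=1,\qquad f_1=0,\qquad f_{n+1}(t)=tf_n(t)+f_{n-1}(t). \tag{7}
$$

## 3. Fixed point equation in standardized spins

### 3.1. Identity at a node

Write $\langle F\rangle_i=\sum_{x_i}b_i(x_i)F$ for the average over $x_i$ alone. Define $\sigma_i(\pm)=\mp s_i/b_i(\pm)$, where the sign follows the convention of [5]. Then

$$
b_i(\pm)\,\sigma_i(\pm)=\mp s_i,\qquad b_i(\pm)\,\sigma_i(\pm)^2=b_i(\mp). \tag{8}
$$

**Lemma 1.** *For every $n\ge0$, we have $\langle\sigma_i^n\rangle_i=f_n(\gamma_i)$.*

*Proof.* The case $n=0$ is trivial, and $n=1$ follows from (8). The definition of $\gamma_i$ says that $b_i(\mp)=b_i(\pm)\mp\gamma_is_i$. By (8), this is $\sigma_i^2=1+\gamma_i\sigma_i$. Multiplying by $\sigma_i^{n-1}$ and averaging gives the recursion (7). $\square$

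### 3.2. Identity at an edge

**Lemma 2.** *At a fixed point normalized by (5), there are constants $c_{ij}>0$ with $\prod_{ij\in E}c_{ij}=Z_B$ such that*

$$
\frac{\psi_{ij}}{c_{ij}\,m_{ij}m_{ji}}=\frac{b_{ij}}{b_ib_j}=1+\beta_{ij}\sigma_i\sigma_j. \tag{9}
$$

*Proof.* Since $1$ and $\sigma_i$ form a basis of the functions of $x_i$, we can write

$$
K:=\frac{\psi_{ij}}{m_{ij}m_{ji}}=c+u\sigma_i+v\sigma_j+w\sigma_i\sigma_j .
$$

By (5), the right side of (2) is $m_{ji}\langle K\rangle_i$. Thus (2) says that $\langle K\rangle_i=c+v\sigma_j$ is a positive constant, that is, $v=0$ and $c>0$. The opposite direction gives $u=0$. Put $c_{ij}=c$ and $\beta=w/c$.

By (3) and (5), $b_{ij}\propto b_ib_jK$. Hence

$$
b_{ij}=b_ib_j(1+\beta\sigma_i\sigma_j)=b_ib_j+\beta s_is_j\,x_ix_j ,
$$

because the last expression sums to one. Its determinant is $\beta s_is_j\sum_{x_i,x_j}b_ib_j=\beta s_is_j$. So $\beta=\beta_{ij}$, which proves (9).

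The same expression shows that $b_{ij}$ has marginals $b_i$ and $b_j$. Substituting $\psi_{ij}/b_{ij}=c_{ij}(m_{ij}/b_i)(m_{ji}/b_j)$ in (4) therefore gives

$$
\log Z_B=\sum_{ij\in E}\log c_{ij}+\sum_{i\in V}\Big\langle\sum_{j\in N(i)}\log m_{ij}-\log b_i\Big\rangle_i .
$$

Each average vanishes by (5). $\square$

## 4. Expansion of the marginals

### 4.1. Derivation of the formula

Fix a node $k$, and give each $C\subset E$ the weight

$$
r_k(C)=\prod_{ij\in C}\beta_{ij}\prod_{i\in V\setminus\{k\}}f_{d_i(C)}(\gamma_i). \tag{10}
$$

The formula of [5] is stated for a node of degree two, in terms of a transfer matrix that we now recall. It is built from the edge factors

$$
\tilde\psi_{ij}=\frac{b_{ij}}{b_ib_j}\;b_i^{1/d_i}\,b_j^{1/d_j}. \tag{11}
$$

If $N(k)=\{l,l'\}$, cutting the graph at $k$ gives the $2\times2$ matrix

$$
T(y,y')=\sum_{(x_i)_{i\ne k}}\tilde\psi_{kl}(y,x_l)\,\tilde\psi_{kl'}(y',x_{l'})\prod_{ij\in E\setminus\{kl,kl'\}}\tilde\psi_{ij}(x_i,x_j), \tag{12}
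$$

which is called $T_1'$ in [5]. The first and secondary messages at $k$ are the orthonormal vectors

$$
\mu=\sqrt{b_k}=\begin{pmatrix}\sqrt{b_k(+)}\\ \sqrt{b_k(-)}\end{pmatrix},\qquad
\nu=\sigma_k\sqrt{b_k}=\begin{pmatrix}-\sqrt{b_k(-)}\\ \sqrt{b_k(+)}\end{pmatrix}.
$$

Let $S_{00},S_{10},S_{01},S_{11}$ be the sums of $r_k(C)$ over the sets $C$ that contain, respectively, neither edge at $k$, only $kl$, only $kl'$, and both.

**Theorem 1.** *Take any LBP fixed point, with positive messages, of the binary pairwise model (1). For every node $k$,*

$$
\frac{Z}{Z_B}\,p_k(\pm)=\sum_{C\subset E}r_k(C)\;b_k(\pm)\,\sigma_k(\pm)^{d_k(C)}. \tag{13}
$$

*If $k$ has degree two, then*

$$
\frac{Z}{Z_B}\,p_k(\pm)=b_k(\pm)S_{00}+b_k(\mp)S_{11}\mp\sqrt{b_k(+)b_k(-)}\,(S_{10}+S_{01}), \tag{14}
$$

*and the four sums are*

$$
S_{00}=\mu^{\mathsf T}T\mu,\qquad S_{11}=\nu^{\mathsf T}T\nu,\qquad S_{10}=\nu^{\mathsf T}T\mu,\qquad S_{01}=\mu^{\mathsf T}T\nu. \tag{15}
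$$

*Proof.* Multiply (9) over all edges, use (5), and expand the product:

$$
\frac{Z}{Z_B}\,p(x)=\prod_{i\in V}b_i\prod_{ij\in E}(1+\beta_{ij}\sigma_i\sigma_j)
=\sum_{C\subset E}\;\prod_{ij\in C}\beta_{ij}\prod_{i\in V}b_i\,\sigma_i^{d_i(C)}. \tag{16}
$$

Sum over $x_i$ for every $i\ne k$. By lemma 1, the factor at $i$ becomes $f_{d_i(C)}(\gamma_i)$, and we obtain (13). If $d_k=2$, the exponent $d_k(C)$ is $0$, $1$ or $2$, so (8) turns (13) into (14).

By (9) and (11), the summand of (12) is the product in (16) with $x_k$ replaced by two copies $y,y'$. Each copy carries one edge and one factor $\sqrt{b_k}$. In the term indexed by $C$, a copy contributes $\nu$ if its edge is in $C$, and $\mu$ otherwise. The same summation thus gives

$$
T=S_{00}\,\mu\mu^{\mathsf T}+S_{11}\,\nu\nu^{\mathsf T}+S_{10}\,\nu\mu^{\mathsf T}+S_{01}\,\mu\nu^{\mathsf T},
$$

and (15) follows by orthonormality. $\square$

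Equations (14) and (15) are theorem 4 of [5], with the expansion of each of its four terms written out. Since $f_1=0$, a set $C$ contributes only if no node other than $k$ has degree one in it. So $S_{00}$ and $S_{11}$ run over *generalized loops*, the edge sets with no node of degree one. The sums $S_{10}$ and $S_{01}$ run over the edge sets in which $k$ is the only such node. By (7), all four are polynomials in the $\beta_{ij}$ and $\gamma_i$ with nonnegative integer coefficients.

The loop series [4], in the form of [5, theorem 3], follows by summing over the remaining variable.

**Corollary 1.** *Under the assumptions of theorem 1,*

$$
\frac{Z}{Z_B}=\sum_{C\subset E}\;\prod_{ij\in C}\beta_{ij}\prod_{i\in V}f_{d_i(C)}(\gamma_i).
$$

*Proof.* Add the two cases of (13) and apply lemma 1 at $k$. $\square$

### 4.2. Relation to propagation diagrams

The two remarks in this subsection are not used in the proof. They confirm that theorem 1 agrees with the conventions of [5].

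First, the weights (10) are those produced by the diagrams. For the factors (11), the first and secondary messages of [5] into a node $i$ are $\mu_i=b_i^{1/d_i}$ and $\nu_i=\sigma_i\mu_i$. Lemmas 1 and 2 give

$$
\sum_{x_i}\nu_i^{\,n}\mu_i^{\,d_i-n}=f_n(\gamma_i),\qquad
\sum_{x_i}\tilde\psi_{ij}\,\nu_i\,\mu_i^{\,d_i-2}
=\mu_j\big\langle\sigma_i(1+\beta_{ij}\sigma_i\sigma_j)\big\rangle_i=\beta_{ij}\nu_j .
$$

The first identity is the rule for $n$ secondary messages meeting at a node. The second shows that $\beta_{ij}$, as defined in (6), is the rate at which a secondary message propagates along an edge.

Secondly, [5] reduces a general node $k$ to one of degree two by splitting it. Formula (13) makes this unnecessary, but theorem 1 also covers the split graph, because the factors may vanish. Replace $k$ by a path $k',k,k''$ whose two edges carry Kronecker deltas, and divide the old neighbours between $k'$ and $k''$. From each end, send along the path the product of the old messages entering that end. Together with the old messages, this is a positive solution of (2) and (5), and all three nodes have belief $b_k$. The two new edges have $c=\beta=1$ in lemma 2. Hence $Z$, $Z_B$ and $p_k$ are unchanged, and (14) and (15) hold at the middle node.

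### 4.3. Relation to the earlier short proofs

The proof in [8, section 3] reaches the marginals in five steps. The table shows what becomes of each; the numbers in its left column refer to [8].

| Step in [8] | In the present proof |
|---|---|
| Introduce variables $\xi_i$, solve the recursion for $f_n(\xi-\xi^{-1})$, and prove an identity in the $\xi_i$ (theorem 1). | The relation $\sigma_i^2=1+\gamma_i\sigma_i$ gives the recursion, which is never solved. Only the product expansion remains. |
| Rewrite $Z/Z_B$ through the beliefs, using their consistency (lemma 1). | The rewriting and the consistency both follow from $u=v=0$. The evaluation of $Z_B$ remains. |
| Parametrize $b_{ij}$ by $\xi_i,\xi_j,\beta_{ij}$ and deduce the loop series (theorem 2). | The form of $b_{ij}$ follows from the same equations $u=v=0$. The loop series is not needed. |
| Introduce a second family of polynomials $g_n$ and prove a second identity (lemma 2). | Not needed. |
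| Repeat the argument with $x_k$ inserted, to expand $p_k(+)-p_k(-)$ (theorem 3). | Not needed, since $x_k$ is not summed. |

To obtain $p_k(\pm)$ from [8], one must still combine its two expansions, and the four identities (15) are not treated there. In the other direction, the marginal formula of [8] follows from (13) by subtraction. Indeed, $\langle x_k\sigma_k^n\rangle_k/s_k$ obeys the recursion in (7) at $t=\gamma_k$, with initial values $\gamma_k$ and $-2$, and this is the definition of $g_n(\gamma_k)$.

Each of our ingredients has a precedent. The first equality in (16) is the reparametrization of [7], in the product form that is expanded in [6, 8]. The view of the LBP equations as the vanishing of first-order terms is due to Chertkov and Chernyak [4]. Mori [10] writes the loop weights as moments of standardized spins, and expands expectations of general functions by a holographic transformation. The standardized spin and its quadratic equation are standard in biased Fourier analysis; see [12, chapter 8]. Holding a variable fixed to obtain its marginal was combined with the loop series in [13].

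### 4.4. Example

Let $E=\{13,14,23,24,34\}$, $k=1$, $l=3$ and $l'=4$. A contributing set contains both or neither of the edges $23$ and $24$. Since $f_2=1$ and $f_3(t)=t$, we find

$$
\begin{aligned}
S_{00}&=1+\beta_{23}\beta_{24}\beta_{34},\\
S_{10}&=\beta_{13}\beta_{23}\beta_{24}\beta_{34}\gamma_3,\\
S_{01}&=\beta_{14}\beta_{23}\beta_{24}\beta_{34}\gamma_4,\\
S_{11}&=\beta_{13}\beta_{14}\,(\beta_{34}+\beta_{23}\beta_{24}+\beta_{23}\beta_{24}\beta_{34}\gamma_3\gamma_4).
\end{aligned}
$$

This is the example of [5, section 6.2]. The term $B=\beta_{13}\beta_{14}\beta_{23}\beta_{24}$, which comes from the cycle of length four, is missing from the display in the arXiv version. When $\beta_{34}=0$ it is the only correction left, and (14) gives

$$
p_1(\pm)=\frac{b_1(\pm)+B\,b_1(\mp)}{1+B}.
$$

## 5. Concluding remarks

For binary pairwise models, the marginal formula and the loop series are two partial sums of the single identity (16). Leaving several variables unsummed gives their joint marginal in the same way.

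The argument relies on the fact that $1$ and $\sigma_i$ span the functions of $x_i$. This is why a single parameter suffices at each node and at each edge. Larger alphabets require several basis functions at a node, as in [10].

## References

[1] H. A. Bethe, Statistical theory of superlattices, *Proc. R. Soc. Lond. A* **150** (1935) 552–575.

[2] J. Pearl, *Probabilistic Reasoning in Intelligent Systems*, Morgan Kaufmann, 1988.

[3] J. S. Yedidia, W. T. Freeman and Y. Weiss, Generalized belief propagation, *Adv. Neural Inf. Process. Syst.* **13** (2001) 689–695.

[4] M. Chertkov and V. Y. Chernyak, Loop calculus in statistical physics and information science, *Phys. Rev. E* **73** (2006) 065102; Loop series for discrete statistical models on graphs, *J. Stat. Mech.* (2006) P06009.

[5] Y. Watanabe and K. Fukumizu, Loop series expansion with propagation diagrams, *J. Phys. A: Math. Theor.* **42** (2009) 045001; arXiv:0808.1155.

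[6] E. B. Sudderth, M. J. Wainwright and A. S. Willsky, Loop series and Bethe variational bounds in attractive graphical models, *Adv. Neural Inf. Process. Syst.* **20** (2007) 1425–1432.

[7] M. J. Wainwright, T. S. Jaakkola and A. S. Willsky, Tree-based reparameterization framework for analysis of sum-product and related algorithms, *IEEE Trans. Inf. Theory* **49** (2003) 1120–1146.

[8] Y. Watanabe and K. Fukumizu, Graph polynomials and approximation of partition functions with loopy belief propagation, arXiv:0903.4527 (2009).

[9] Y. Watanabe, *Discrete geometric analysis of message passing algorithm on graphs*, thesis, arXiv:1004.4942 (2010).

[10] R. Mori, Loop calculus for non-binary alphabets using concepts from information geometry, arXiv:1309.6550 (2013).

[11] S. Midha, G. M. Sommers, J. Tindall and D. A. Abanin, Belief propagation and tensor network expansions for many-body quantum systems: rigorous results and fundamental limits, arXiv:2604.03228 (2026).

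[12] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

[13] V. Gómez, J. M. Mooij and H. J. Kappen, Truncating the loop series expansion for belief propagation, *J. Mach. Learn. Res.* **8** (2007) 1987–2016.
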